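\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{The Sharp Coarse Space Condition for the\\ Parallel Augmented Subspace Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parallel augmented subspace method of Xu, Xie and Zhang corrects each eigenpair separately, using a coarse space of dimension $N_H$. We determine which eigenpairs it can compute when its linear solver is exact or a symmetric linear iteration. An eigenvalue with first index $k$ attracts the iteration if it exceeds the $(k-1)$-th positive eigenvalue of an explicit indefinite problem. If it is smaller, it is the limit for almost no starting function. Ritz values and limits that coincide with coarse eigenvalues are excluded here.

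For linear elements on quasi-uniform meshes in dimension $d=2,3$, with Lipschitz coefficients and at least a fixed number of refinements, at most $CN_H^{2/(d+2)}$ eigenvalues pass this test, and the exponent is attained. From generic starting functions, $m$ distinct eigenvalues therefore need $N_H\gtrsim m^{1+d/2}$, rather than the expected $N_H\approx m$. The same exponent limits all methods without data exchange in a black-box model, where the fine problem may be nonlocal and is accessible only through solves. There, for $N_H^{2/(d+2)}\ll m\ll N_H$, resolving the first $m$ eigenvalues takes at least a constant times $m^{1+2/d}N_H^{-2/d}$ solves on some process.
\end{abstract}

\section{Introduction}

Many applications ask for hundreds or thousands of eigenpairs of an elliptic operator. Standard eigensolvers keep the approximations apart by orthogonalizing them, and this step couples all processes of a parallel computation. Multigrid eigensolvers \cite{BMR,Hackbusch} have a second way to tell eigenfunctions apart, namely the coarse problem. The multilevel correction method \cite{LinXie,Xie} solves boundary value problems in a fine space $V_h$, and eigenvalue problems only in a coarse space $V_H$ augmented by the current approximations. Xu, Xie and Zhang \cite{XXZ} proposed to rely on the coarse problem alone. Each of their $m$ processes augments $V_H$ by one function, and the processes exchange no data after the start.

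The value of this scheme depends on how large $N_H=\dim V_H$ must be. The analysis in \cite{XXZ} assumes that the coarse mesh size $H$ is small in terms of the eigenvalue and its distance from the rest of the spectrum. The rate was later improved to second order in $H$ \cite{DWXZ}. Block methods treat several eigenpairs together \cite{PASE}, and there are two-level bounds that do not depend on the gaps inside a cluster \cite{LiangXu}. These results give sufficient conditions. In \cite[Remark 3.1]{XXZ} it is suggested that the restriction does not matter in practice, and that the number of coarse elements need only exceed $m$. We know of no earlier necessary condition for the method.

The aim of this paper is to find the exact condition and its cost. There are three main results.
\begin{enumerate}
\item Let $T_h$ and $T_H$ be the fine and coarse solution operators. With exact solves, the deciding inequality for an eigenvalue $\lambda_{k,h}$ with first index $k$ is
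\[
1/\lambda_{k,h}<\text{the $(k-1)$-th largest eigenvalue of }2T_H-T_h .
\]
If it holds, the eigenvalue attracts the iteration. If the reverse inequality holds, almost no starting function leads to it, whichever Ritz pairs are selected. Theorem \ref{thm:main} proves this for every symmetric linear solver, provided that the Ritz values and the limit are not coarse eigenvalues.

\item For linear elements under the assumptions of Section 2, at most $CN_H^{2/(d+2)}$ eigenvalues satisfy the inequality (Theorem \ref{thm:count}). The exponent is sharp (Proposition \ref{prop:sharp}). Thus $m$ distinct eigenvalues need $N_H\gtrsim m^2$ in two dimensions and $N_H\gtrsim m^{5/2}$ in three. Under a nonresonance condition, the same bound holds for the number of independent, linearly stable groups in the block method (Theorem \ref{thm:groups}).

\item Suppose that only the coarse problem and its approximation constant are known, and that the fine problem, which may be nonlocal, is accessed through solves. If $N_H^{2/(d+2)}\ll m\ll N_H$, every method without data exchange needs $\gtrsim m^{1+2/d}N_H^{-2/d}$ solves on some process to resolve the first $m$ eigenvalues (Theorem \ref{thm:lower}). For evenly distributed coarse eigenvalues this is attained up to a logarithm (Theorem \ref{thm:upper}).
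\end{enumerate}
The theorems of \cite{XXZ} are not contradicted, since they assume that $H$ is small enough. What fails is the expectation that this assumption can be ignored.

Several ideas are borrowed. Multigrid for indefinite linear systems is known to fail when a mode has different signs on the fine and coarse grids \cite{EEO}, and Wathen \cite{Wathen} expresses this obstruction through inertia. We use the Rayleigh functional of a nonlinear eigenvalue problem \cite{VossWerner}. Our null set argument follows the pattern of saddle avoidance results in optimization \cite{Lee}. Lower bounds for finite element errors are studied in \cite{LXX}, and the number of reliable discrete eigenvalues in \cite{Zhang}. The query lower bound adapts an argument of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}.

The paper is organized as follows. Section 2 fixes the notation and proves a lower bound for coarse eigenvalue errors that is uniform in the index. Section 3 gives the convergence criterion and counts the eigenvalues that satisfy it. Section 4 estimates the work of general methods. Two analytical examples are given in Section 5, and the last section contains concluding remarks.

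\section{Finite element method for eigenvalue problem}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a Lipschitz polytope, and let $\mathcal A$ be symmetric, uniformly positive definite and Lipschitz. On $H_0^1(\Omega)$ we consider $a(u,v)=\lambda b(u,v)$, where
\[
a(u,v)=\int_\Omega\mathcal A\nabla u\cdot\nabla v,\qquad b(u,v)=\int_\Omega uv .
\]
Let $\mathcal T_H$ be a quasi-uniform simplicial mesh. The mesh $\mathcal T_h$ arises from it by at least $r_0$ regular refinements, with a constant $r_0$ fixed in Lemma \ref{lem:sat}. The linear finite element spaces are $V_H\subset V_h$, so $N_H\asymp H^{-d}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Omega$, $\mathcal A$ and the mesh regularity.

The exact, fine and coarse eigenvalues are $\lambda_j\le\lambda_{j,h}\le\lambda_{j,H}$, in increasing order. Their reciprocals are $\mu_j,\mu_{j,h},\mu_{j,H}$, and $\Sigma_H$ is the set of coarse eigenvalues. Weyl's law and the inverse inequality give
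\begin{equation}\label{eq:weyl}
cj^{2/d}\le\lambda_j\le Cj^{2/d},\qquad \lambda_{N_H,H}\le C_0H^{-2}.
\end{equation}

Orthogonality, adjoints and operator norms refer to $a$ unless $b$ is named. Define $T=T_h$ on $V_h$ by $a(Tu,v)=b(u,v)$. Let $P$ be the orthogonal projection onto $V_H$, and put
\[
Q=I-P,\qquad W=QV_h,\qquad T_H=PT,\qquad
\eta^2=\max_{0\ne f\in V_h}\frac{\|QTf\|_a^2}{\|f\|_b^2}=\|QTQ\|.
\]
Since $b(QTf,g)=a(QTf,QTg)$, the operator $T-T_H$ is $b$-selfadjoint with spectrum in $[0,\eta^2]$. Hence
\begin{equation}\label{eq:galerkin}
0\le\mu_{j,h}-\mu_{j,H}\le\eta^2,\qquad j\le N_H.
\end{equation}
If $\Omega$ is convex, elliptic regularity gives $\eta\le CH$, and the same argument gives $0\le\mu_j-\mu_{j,h}\le Ch^2$.

We write $n_+$ and $n_-$ for the numbers of positive and negative eigenvalues of a symmetric form.

\begin{lemma}[\cite{Haynsworth}]\label{lem:inertia}
If a symmetric form is nondegenerate on a subspace, then its inertia is the sum of the inertia of its restriction and that of the corresponding Schur complement.
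\end{lemma}

The next lemma is a converse of \eqref{eq:galerkin}. The space $U$ in it is needed only for the block method.

\begin{lemma}\label{lem:sat}
There are constants $r_0,\Lambda_0,c_0>0$ with the following property. Let $\Lambda_0\le\Lambda\le C_0H^{-2}$. Let $U$ be zero, or spanned by fine eigenfunctions with eigenvalues in $[\Lambda,C_0H^{-2}]$. Suppose that $X\subset V_H+U$ has dimension $j\ge1$, is orthogonal to $U$, and satisfies $\|v\|_a^2\le\Lambda\|v\|_b^2$ for $v\in X$. Then
\[
\mu_{j,h}\ge\Lambda^{-1}+c_0H^2 .
\]
In particular, $\mu_{j,h}-\mu_{j,H}\ge c_0H^2$ for all $j\le N_H$ with $\lambda_{j,H}\ge\Lambda_0$.
\end{lemma}

\begin{proof}
Let $V_0\subset V_h$ consist of the linear finite element functions on the $r_0$-th refinement that vanish on the boundaries of all coarse elements. Let $\Pi$ be the $b$-orthogonal projection onto $V_0$. Then
\begin{equation}\label{eq:bubble}
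\|g-\Pi g\|_b\le C2^{-r_0/2}\big(\|g\|_b+H\|g\|_a\big).
\end{equation}
To see this, take a Cl\'ement interpolant on the refined mesh and discard its nodal values on the coarse element boundaries. The discarded part is bounded by the norm of $g$ on strips of width $C2^{-r_0}H$, which the trace inequality controls. Fix $r_0$ so that $\|\Pi g\|_b\ge\frac12\|g\|_b$ whenever $\|g\|_a^2\le C_0H^{-2}\|g\|_b^2$. For $x\in V_H$ and $z\in V_0$, integration by parts on each coarse element and the inverse inequality give
\[
|a(x,z)|\le C\|x\|_a\|z\|_b,\qquad \|z\|_a\le C_1H^{-1}\|z\|_b .
\]

Write $v\in X$ as $x+y$, with $x\in V_H$ and $y\in U$ depending linearly on $v$. Put $g=\Lambda v-T^{-1}y$ and $z=\Pi g$. The two terms of $g$ are orthogonal in both inner products. Therefore
\[
\|g\|_a^2\le C_0H^{-2}\|g\|_b^2,\qquad
\Lambda\|v\|_b\le\|g\|_b\le2\|z\|_b,\qquad
\|x\|_a\le\|v\|_a+\|y\|_a\le2\Lambda^{-1/2}\|g\|_b .
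\]
For the form $q=\Lambda b-a$ and sufficiently large $\Lambda_0$, it follows that
\[
q(v,z)=b(g,z)-a(x,z)\ge\tfrac12\|z\|_b^2 .
\]
Let $\tau=H^2/(2C_1^2)$ and $v'=v+\tau z$. Since $q(v,v)\ge0$, we obtain
\[
q(v',v')\ge\tfrac\tau2\|z\|_b^2,\qquad
\|v'\|_b\le(2\Lambda^{-1}+\tau)\|z\|_b\le C\Lambda^{-1}\|z\|_b .
\]
Thus $v\mapsto v'$ is injective, and the Rayleigh quotient is at most $\Lambda(1-c\Lambda H^2)$ on its range. The min-max principle completes the proof.
\end{proof}

\section{Convergence of parallel augmented subspace method}

We first find the criterion for one process, and then count the eigenpairs that all processes together can reach.

\subsection{One correction step and the convergence criterion}

This subsection applies to any pair of finite dimensional spaces $V_H\subsetneq V_h$, and its constants may depend on the discrete problem. We assume that the solver for the boundary value problem has a fixed linear, selfadjoint error propagation operator $I-K_0$, with
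\begin{equation}\label{eq:solver}
\|I-K_0\|\le\theta<1 .
\end{equation}
Exact solves ($K_0=I$) and any fixed number of convergent symmetric multigrid cycles are included. Then \cite[Algorithm 1]{XXZ} takes the following form.

\begin{algorithm}[One correction step]\label{alg:step}
Let $(\lambda,u)$ be given.
\begin{enumerate}
\item Approximate $\lambda Tu$ from the initial guess $u$, obtaining $\widetilde u=u+K_0(\lambda Tu-u)$.
\item Select a Ritz pair $(\lambda^+,u^+)$ of $V_H+\spn\{\widetilde u\}$, with $\|u^+\|_a=1$.
\end{enumerate}
\end{algorithm}

The \emph{largest component rule} of \cite{XXZ} selects the Ritz function that maximizes $|b(u^+,\widetilde u)|$. We allow any selection.

A \emph{run} from $w_0\in W\setminus\{0\}$ starts with a Ritz pair $(\lambda^{(0)},u^{(0)})$ of $V_H+\spn\{w_0\}$ and repeats Algorithm \ref{alg:step}. The iteration on the finest level of \cite[Algorithm 2]{XXZ} is of this form. A run \emph{converges to} a fine eigenvalue $\bar\lambda$ if $\lambda^{(\ell)}\to\bar\lambda$ and the distance from $u^{(\ell)}$ to the eigenspace tends to zero. It is \emph{regular} if no $\lambda^{(\ell)}$ lies in $\Sigma_H$. Remark \ref{rem:regular} discusses this restriction. Null sets refer to Lebesgue measure on $W$.

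Put $K=QK_0|_W$, so that $1-\theta\le K\le1+\theta$, and define
\[
a^*(u,v)=a(u,v)-2a(K^{-1}Qu,Qv).
\]
This form equals $a$ on $V_H$, is negative definite on $W$, and does not couple the two spaces. The problem $a^*(u,v)=\lambda^*b(u,v)$ on $V_h$ therefore has exactly $N_H$ positive eigenvalues $\lambda_1^*\le\dots\le\lambda_{N_H}^*$. We set $\lambda_0^*=0$, and $\lambda_j^*=\lambda_{j,H}=\infty$ for $j>N_H$.

The solution operator of this problem is $T_H-(2K^{-1}-I)^{-1}QT$. It equals $2T_H-T_h$ for exact solves. Comparing it with $T_H$ and $T$ in the inner product $b$ gives
\begin{equation}\label{eq:star}
\mu_{j,h}-\frac{2\eta^2}{1-\theta}\le\frac1{\lambda_j^*}\le\mu_{j,H}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:solver}. Let $\bar\lambda\notin\Sigma_H$ be a fine eigenvalue, and let $k$ be the first index with $\lambda_{k,h}=\bar\lambda$.
\begin{enumerate}
\item[(a)] Suppose that $\lambda_{k-1}^*<\bar\lambda$, and always select the $k$-th Ritz value. Every run with $\lambda^{(0)}<\lambda_{k,H}$ is regular and converges, with nonincreasing Ritz values, to an eigenvalue in $[\bar\lambda,\lambda^{(0)}]$. For almost every such $w_0$ the limit is $\bar\lambda$. If $\lambda^{(0)}$ is close enough to $\bar\lambda$, the largest component rule produces the same run.
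\item[(b)] Suppose that $\lambda_{k-1}^*>\bar\lambda$. Then the set of $w_0$ from which some regular run converges to $\bar\lambda$ is a null set.
\end{enumerate}
\end{theorem}

The proof eliminates the coarse component. For $\lambda\notin\Sigma_H$ and $w\in W$, let $E(\lambda)w$ be the unique element of $w+V_H$ with $P(\lambda T-I)E(\lambda)w=0$. Put
\[
F(\lambda)=(\lambda T-I)E(\lambda),\qquad J(\lambda)=I+KF(\lambda).
\]
Thus $F(\lambda):W\to W$ is the Schur complement of $\lambda T-I$. It is selfadjoint and rational in $\lambda$.

\begin{lemma}\label{lem:schur}
Let $\lambda>0$, $\lambda\notin\Sigma_H$ and $0\ne w\in W$.
\begin{enumerate}
\item[(i)] $a(F'(\lambda)w,w)=\|E(\lambda)w\|_b^2>0$.
\item[(ii)] $\lambda$ is a Ritz value of $V_H+\spn\{w\}$ if and only if $a(F(\lambda)w,w)=0$. The Ritz function is then a multiple of $E(\lambda)w$, and the next augmented space is $V_H+\spn\{J(\lambda)w\}$.
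\item[(iii)] $E(\lambda)\ker F(\lambda)=\ker(\lambda T-I)$. The operator $F(\lambda)+2K^{-1}$ is singular only if $\lambda$ is one of the $\lambda_j^*$. With $j\ge1$ throughout,
\begin{align}
n_+(F(\lambda))&=\#\{j:\lambda_{j,h}<\lambda\}-\#\{j:\lambda_{j,H}<\lambda\},\label{eq:plus}\\
n_-(F(\lambda)+2K^{-1})&=\#\{j:\lambda_{j,H}<\lambda\}-\#\{j:\lambda_j^*\le\lambda\}.\label{eq:minus}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
The number $a(F(\lambda)w,w)$ is the stationary value of the quadratic form $\lambda b-a$ on $w+V_H$. Differentiation gives (i).

A Ritz function for $\lambda\notin\Sigma_H$ is not in $V_H$. Testing its equation with $V_H$ shows that it is a multiple of $E(\lambda)w$, and testing with $w$ gives the scalar equation. For $u=E(\lambda)w$ we have $Q\widetilde u=w+KF(\lambda)w$. This proves (ii).

Finally, $F(\lambda)$ and $F(\lambda)+2K^{-1}$ are the Schur complements of $\lambda b-a$ and $\lambda b-a^*$. These forms agree on $V_H$, so Lemma \ref{lem:inertia} gives (iii).
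\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove (b) in three steps, and then (a).

\emph{Step 1: preimages of null sets.} Let $\mathcal I$ be a component of $(0,\infty)\setminus\Sigma_H$. By Lemma \ref{lem:schur} and the implicit function theorem, the $w$ that have a Ritz value in $\mathcal I$ form an open set. This value $\lambda(w)$ is unique and analytic. Every step of a regular run applies one of the finitely many maps
\[
\Phi_{\mathcal I}(w)=J(\lambda(w))w .
\]
As $\lambda\to\infty$, the operator $F(\lambda)/\lambda$ tends to a Schur complement of $T$, which is positive definite. So $J(\lambda)$ is singular for only finitely many $\lambda$. At these values $F(\lambda)\ne0$, and the corresponding $w$ lie on finitely many proper quadrics.

Off these quadrics, $\Phi_{\mathcal I}(w)=y$ implies $w=J(\lambda)^{-1}y$, where $\lambda$ is a zero of
\[
a\big(F(\lambda)J(\lambda)^{-1}y,\,J(\lambda)^{-1}y\big).
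\]
This rational function is positive for large $\lambda$, so the fibres there are finite. By the rank theorem, the Jacobian determinant of $\Phi_{\mathcal I}$ does not vanish on any open set. Being analytic, it is nonzero almost everywhere. Hence preimages of null sets are null.

\emph{Step 2: an expanding direction.} Write $F=F(\bar\lambda)$ and $J=J(\bar\lambda)$. Use the inner product with norm $|w|^2=a(K^{-1}w,w)$. Then $J$ is selfadjoint, with quadratic form $|w|^2+a(Fw,w)$.

If fewer than $k-1$ coarse eigenvalues lie below $\bar\lambda$, then \eqref{eq:plus} shows that $J$ has an eigenvalue above $1$. Otherwise exactly $k-1$ do. Then \eqref{eq:minus} and $\lambda_{k-1}^*>\bar\lambda$ show that $J$ has an eigenvalue below $-1$. In both cases the spectral radius $\varrho$ exceeds $1$. Let $W_1$ be spanned by the eigenvectors for $\pm\varrho$, and let $W_2$ be spanned by the others.

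\emph{Step 3: the local stable set.} Let $\Phi$ be the map for the component containing $\bar\lambda$. For small $\varepsilon$, consider the cone
\[
\mathcal C_\varepsilon=\{w\ne0:\operatorname{dist}(w,\ker F)\le\varepsilon|w|\}.
\]
The function $\lambda(w)$ is homogeneous of degree zero. On $\ker F\setminus\{0\}$ it equals $\bar\lambda$ and has zero gradient. Hence, on $\mathcal C_{2\varepsilon}$,
\[
|\Phi(w)-Jw|\le C\varepsilon^2|w|,\qquad
|D\Phi(w)-J|\le C\varepsilon,\qquad
|\Phi(w)|\le(1+C\varepsilon)|w| .
\]
It follows that $\Phi-J$ is $C\varepsilon$-Lipschitz on $\mathcal C_\varepsilon$. Indeed, let $|w'|\le|w|$. If $|w-w'|\le\varepsilon|w|$, the segment lies in $\mathcal C_{2\varepsilon}$ and the second bound applies. Otherwise the first bound suffices.

Let $\mathcal S$ be the set of points whose $\Phi$-orbits stay in $\mathcal C_\varepsilon$. Suppose that two distinct points of $\mathcal S$ differ by $\delta_1+\delta_2$, with $\delta_i\in W_i$ and $|\delta_1|\ge|\delta_2|$. For small $\varepsilon$ this inequality persists along the orbits, and $|\delta_1|$ grows by a factor of at least $\varrho-C\varepsilon$ per step. This is impossible, because both orbits grow by at most $1+C\varepsilon$ per step. Thus $\mathcal S$ lies in a Lipschitz graph over a subset of $W_2$, and is null. A regular run converging to $\bar\lambda$ eventually enters $\mathcal S$, so Step 1 proves (b).

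\emph{Step 4: proof of (a).} By the min-max principle, $\lambda^{(0)}\ge\bar\lambda$. The interval $[\bar\lambda,\lambda^{(0)}]$ lies in $(\lambda_{k-1}^*,\lambda_{k,H})$. By \eqref{eq:star} and Lemma \ref{lem:schur}(iii), it contains no coarse eigenvalue, $F(\lambda)+2K^{-1}$ is positive definite on it, and $F(\bar\lambda)\le0$.

Let $\|w\|_a=1$, with Ritz value $\lambda$ in this interval. Put $r=F(\lambda)w$ and $w^+=w+Kr$. Since $a(r,w)=0$,
\[
a(F(\lambda)w^+,w^+)=a\big((F(\lambda)+2K^{-1})Kr,Kr\big)\ge c\|r\|_a^2 .
\]
Also $w^+\ne0$, because $a(K^{-1}w^+,w)=a(K^{-1}w,w)$. The increasing function $s\mapsto a(F(s)w^+,w^+)$ is nonpositive at $\bar\lambda$ and has bounded derivative. It therefore has a zero $\lambda^+\in[\bar\lambda,\lambda]$, and
\begin{equation}\label{eq:descent}
\lambda-\lambda^+\ge c\|r\|_a^2 .
\end{equation}
By interlacing, $\lambda^+$ is the new $k$-th Ritz value. So the Ritz values converge and the residuals tend to zero, which means that the run converges to a fine eigenvalue. If this eigenvalue exceeds $\bar\lambda$, its first index $k'$ satisfies $\lambda_{k'-1}^*\ge\lambda_{k,H}>\lambda_{k',h}$. By (b), this happens only on a null set.

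If $\lambda^{(0)}$ is close to $\bar\lambda$, then all residuals are small by \eqref{eq:descent}. Thus $\widetilde u$ is close in direction to $E(\lambda^+)w^+$, which is $b$-orthogonal to the other Ritz functions. The largest component rule selects it.
\end{proof}

\begin{remark}\label{rem:regular}
The condition $\lambda^{(0)}<\lambda_{k,H}$ in (a) holds whenever $b(w_0,u_{k,H})\ne0$ for a $k$-th coarse eigenfunction $u_{k,H}$. Indeed, $a(F(s)w_0,w_0)\to\infty$ as $s\uparrow\lambda_{k,H}$. So it excludes only a hyperplane, unless $u_{k,H}$ is already a fine eigenfunction.

Similarly, a simple coarse eigenvalue $\lambda_{j,H}$ is a Ritz value of $V_H+\spn\{w\}$ only if $b(w,u_{j,H})=0$. If the coarse eigenvalues are simple and none is a fine eigenvalue, Step 1 therefore shows that all runs from almost every $w_0$ are regular.
\end{remark}

\subsection{Parallel augmented subspace method}

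We return to the spaces of Section 2. Fix a constant $k_*$ with $\lambda_{k_*}\ge\Lambda_0$, and put
\[
\mathcal K=\{k:\ k\le k_*\ \text{ or }\ \mu_{k-1,h}-\mu_{k,h}\ge c_0H^2\}.
\]
This set does not depend on the solver.

\begin{theorem}\label{thm:count}
Under the assumptions of Section 2 and \eqref{eq:solver}, the following holds for almost every $w_0$. If a regular run from $w_0$ converges to an eigenvalue outside $\Sigma_H$, then the first index of that eigenvalue lies in $\mathcal K$. Moreover,
\begin{equation}\label{eq:count}
\#\mathcal K\le CN_H^{2/(d+2)} .
\end{equation}
If in addition $\Omega$ is convex, $\mathcal A$ is constant and $h/H$ is below a suitable constant, then $\max\mathcal K\le CN_H^{2/3}$.
\end{theorem}

\begin{proof}
Discard the finitely many null sets of Theorem \ref{thm:main}(b). The first index $k$ of a limit then satisfies $\lambda_{k-1}^*\le\lambda_{k,h}$. If $k>k_*$, then \eqref{eq:star} and Lemma \ref{lem:sat} give
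\[
\mu_{k-1,h}-\mu_{k,h}\ge\mu_{k-1,h}-\mu_{k-1,H}\ge c_0H^2 .
\]
Hence $k\in\mathcal K$. For any $k_0\ge k_*$, the gaps with index $k>k_0$ sum to at most $\mu_{k_0}\le Ck_0^{-2/d}$. Therefore
\[
\#\mathcal K\le k_0+Ck_0^{-2/d}H^{-2}\le k_0+C(N_H/k_0)^{2/d}.
\]
The choice $k_0\asymp N_H^{2/(d+2)}$ proves \eqref{eq:count}.

For constant $\mathcal A$, apply the differential operator to $\chi(x)e^{\mathrm i\xi\cdot x}$, with a fixed $\chi\in C_0^\infty(\Omega)$. This shows that every $\lambda\ge1$ lies within $C\sqrt\lambda$ of the exact spectrum. By \eqref{eq:weyl} and convexity,
\[
\mu_{k-1,h}-\mu_{k,h}\le\mu_{k-1}-\mu_k+Ch^2\le Ck^{-3/d}+Ch^2 .
\]
If $Ch^2\le c_0H^2/2$, the last assertion follows.
\end{proof}

Consequently, if $m$ processes with generic starting functions perform regular runs that converge to $m$ distinct eigenvalues outside $\Sigma_H$, then
\[
N_H\ge c\,m^{1+d/2}.
\]
Additional multigrid cycles, additional correction steps and other selection rules do not change this bound.

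\begin{remark}\label{rem:threshold}
By \eqref{eq:star}, case (a) holds as soon as
\begin{equation}\label{eq:sufficient}
\mu_{k-1,h}-\mu_{k,h}>\frac{2\eta^2}{1-\theta}.
\end{equation}
On a convex domain, with $\theta$ fixed and $k>k_*$, the threshold is thus $H^2\asymp\mu_{k-1,h}-\mu_{k,h}$. Only the gap to the next lower eigenvalue enters.
\end{remark}

\begin{remark}
For elements of fixed degree $p$ and constant $\mathcal A$, the number of possible limits is at most $CN_H^{2p/(d+2p)}$, where $C$ and $r_0$ now depend on $p$. In Lemma \ref{lem:sat}, take $U=0$ and $g=\Lambda v+\mathcal Lv$, with $\mathcal L=\nabla\cdot\mathcal A\nabla$ applied elementwise. The elementwise form of \eqref{eq:bubble} gives $q(v',v')\ge q(v,v)+cH^2\|g\|_b^2$ and $\|v'\|_b\le C\|v\|_b$. We have
\[
v=\sum_{i<s}\Lambda^{-i-1}(-\mathcal L)^ig+(-\mathcal L/\Lambda)^sv .
\]
The last term vanishes if $p=2s-1$, and has zero elementwise gradient if $p=2s$. In both cases, inverse inequalities give $H^2\|g\|_b^2\ge c(\Lambda H^2)^p\|v\|_a^2$. Since $q(v,v)+\|v\|_a^2=\Lambda\|v\|_b^2$, it follows that $\mu_{j,h}^p-\mu_{j,H}^p\ge cH^{2p}$. Summing the gaps of $\mu_{j,h}^p$ gives the bound.
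\end{remark}

The usual remedy for small gaps is to give a whole group of eigenpairs to one process. Let $U$ be a sum of fine eigenspaces. The block correction step applies step 1 of Algorithm \ref{alg:step} to $\dim U$ Ritz pairs and augments $V_H$ by all the results. Put $Z=V_H+U$ and $Y=Z\cap U^\perp$. We call $U$ \emph{nonresonant} if $U\cap V_H=0$ and none of its eigenvalues is a Ritz value of $Y$.

For a nonresonant group, select the Ritz values near those of $U$. The block step is then a smooth map of the augmented space near its fixed point $Z$. We call the group \emph{linearly stable} if the derivative at $Z$ has spectral radius at most one.

\begin{theorem}\label{thm:groups}
Under the assumptions of Section 2 and \eqref{eq:solver}, let $U$ be a nonresonant, linearly stable group with eigenvalues at most $C_0H^{-2}$. Then its lowest index lies in $\mathcal K$. In particular, any family of disjoint such groups has at most $CN_H^{2/(d+2)}$ members.
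\end{theorem}

\begin{proof}
Let $u_i$ be orthonormal eigenfunctions spanning $U$. The augmented spaces near $Z$ have the form $V_H+\spn\{u_i+y_i\}$, with $y_i\in Z^\perp$. The selected Ritz subspace has a basis $u_i+y_i+z_i+O(\|y\|^2)$, with $z_i\in Y$ linear in $y$. Since $U$ is invariant, the stiffness and mass matrices of this basis change only at second order.

To first order, the $i$-th residual is therefore $(\lambda_{i,h}T-I)(y_i+z_i)$, and it is orthogonal to $Z$. So it equals $F_Y(\lambda_{i,h})y_i$, where $F_Y(\lambda)$ is the Schur complement on $Z^\perp$ of $\lambda T-I$ restricted to $U^\perp=Y\oplus Z^\perp$. If $K_Z>0$ denotes the compression of $K_0$ to $Z^\perp$, the derivative of the block step is
\[
y_i\longmapsto\big(I+K_ZF_Y(\lambda_{i,h})\big)y_i .
\]
For the lowest index $k$, stability forces $F_Y(\lambda_{k,h})\le0$. The form $\lambda_{k,h}b-a$ has $k-1$ positive directions on $U^\perp$. By Lemma \ref{lem:inertia}, it then has $k-1$ on $Y$. If $k>k_*$, Lemma \ref{lem:sat} with $\Lambda=\lambda_{k,h}$ gives $\mu_{k-1,h}\ge\mu_{k,h}+c_0H^2$.
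\end{proof}

Suppose that the first $m\le N_H$ eigenpairs are split into consecutive groups of this kind. Under the additional assumptions of Theorem \ref{thm:count}, one group must contain all but $CN_H^{2/3}$ of them.

\section{Work estimate of methods without data exchange}

We now ask whether another use of the same ingredients can do better. Fix the inner product $a$, the spaces, the coarse problem and a number $\eta$. Call a positive definite operator $T$ on $V_h$ \emph{admissible} if its compression to $V_H$ is the given coarse operator and $\|QTQ\|\le\eta^2$. Such an operator satisfies \eqref{eq:galerkin}, but it need not come from a differential equation. Its eigenvalues are again denoted by $\mu_{j,h}$.

A process may use arbitrary computation, memory and randomness. It learns about $T$ only through adaptively chosen evaluations $v\mapsto Tv$, which we call solves. Algorithm \ref{alg:step} uses a bounded number of solves.

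\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Suppose that $\mu_{m,H}\ge2\eta^2$. Let $\nu$ be the largest number of the values $\mu_{1,H},\dots,\mu_{m,H}$ in an interval of length $\eta^2$, and assume $C\le\nu\le\dim W$. Then there is an index $k\le m$ for which the following task needs at least $c\nu$ solves in the worst case: for every admissible $T$, find $\mu_{k,h}$ to within $c\eta^2/\nu$ with probability at least $1-c$.
\end{theorem}

The accuracy is a fixed fraction of the mean spacing in the most crowded interval. For the coarse problem of Section 2 on a convex domain, take $\eta=CH$ and $m\le cN_H$. The values $\mu_{j,H}$ with $m/2\le j\le m$ lie in $[2\eta^2,Cm^{-2/d}]$. The pigeonhole principle gives
\begin{equation}\label{eq:nu}
\nu\ge c\,m^{1+2/d}N_H^{-2/d}.
\end{equation}
A bounded number of solves per process thus again requires $N_H\gtrsim m^{1+d/2}$.

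The proof uses a two-sided variant of the argument in \cite{BHSW}. The estimate of the smallest singular value follows \cite{RV}.

\begin{lemma}\label{lem:gauss}
Let $G$ be an $s\times s$ standard Gaussian matrix, $s\ge8$, and put $\xi=\sqrt s\,\sigma_{\min}(G)$. Condition on at most $t\le s/4$ adaptive products with $G$ and at most $t$ with $G^T$. For $0<x\le1$, the conditional probability of $\xi\le x$ is at least $cx$, with $c$ absolute.
\end{lemma}

\begin{proof}
Reveal more products, if necessary, so that both query spaces have dimension $t$. In adapted orthonormal bases, the blocks $G_{11},G_{12},G_{21}$ are known, and $G_{22}$ is a standard Gaussian matrix of order $s-t$. Our bound is uniform in the known blocks, so by continuity we may take $G_{11}$ invertible.

Put $A=G_{22}-G_{21}G_{11}^{-1}G_{12}$. Then $\sigma_{\min}(G)\le\sigma_{\min}(A)$, since $A^{-1}$ is a block of $G^{-1}$. The subtracted matrix has rank at most $t$. After a rotation, the last $s-2t$ columns of $A$ are therefore standard Gaussian, and all columns are independent.

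Write $A=(A_0,y)$, and apply $A$ to the vector $(-A_0^\dagger y,1)$. This gives
\[
\sigma_{\min}(A)\le|g|/\|A_0^\dagger y\|,
\]
where $g$ is standard normal and independent of $A_0$ and $A_0^\dagger y$. We have $\|A_0^\dagger\|_F^2=\sum_jd_j^{-2}$, where $d_j$ is the distance from column $j$ of $A_0$ to the span of the others. For $n=s-2t-1$ of these columns, $\mathbb Ed_j^2=2$. The inequalities of Markov and Cauchy--Schwarz give $\|A_0^\dagger\|_F^2\ge n/4$ with probability at least $1/2$. Given $A_0$, the Paley--Zygmund inequality gives $\|A_0^\dagger y\|^2\ge\frac12\|A_0^\dagger\|_F^2$ with probability at least $1/12$. Finally, $|g|\le x\sqrt{n/(8s)}$ has probability at least $cx$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $2s$ of the first $m$ coarse values in an interval $[z,z+\eta^2/16]$, with $\nu/64\le s\le\nu/2$. At most $\nu$ coarse values lie in $[z+\eta^2/8,z+\eta^2/4]$. This interval therefore contains a point $\mu_*$ at distance at least $c\eta^2/\nu$ from all coarse values.

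Let $X$ be spanned by the chosen coarse eigenfunctions, and put $D=\diag(\mu_*-\mu_{j,H})$ on $X$. Then $\eta^2/16\le D\le\eta^2/4$. On the sum of $X$ and a $2s$-dimensional subspace of $W$, define
\[
T=\begin{pmatrix}\mu_*I-D&B^T\\B&\eta^2I\end{pmatrix},\qquad
B=\sqrt{\mu_*-\eta^2}\,(I+\Gamma)D^{1/2},\qquad
\Gamma=\frac1{6\sqrt s}\begin{pmatrix}0&G\\G^T&0\end{pmatrix}.
\]
On the rest of $V_H$ use the coarse operator, and on the rest of $W$ use any fixed positive definite operator of norm at most $\eta^2$. With probability at least $1-e^{-s/2}$ we have $\|\Gamma\|\le\frac12$. In that case $B(\mu_*I-D)^{-1}B^T\le\frac9{16}\eta^2I$, so $T$ is admissible.

For $\mu\ge\mu_*$, Lemma \ref{lem:inertia} shows that the displayed block has $n_+(M(\mu))$ eigenvalues above $\mu$, where
\[
M(\mu)=(\mu_*-\mu)I-D+\frac{B^TB}{\mu-\eta^2}.
\]
We have $I\le-M'(\mu)\le2I$ and $M(\mu_*)=D^{1/2}(2\Gamma+\Gamma^2)D^{1/2}$. The latter matrix has $s$ positive eigenvalues. By the min-max principle, the least of them is comparable to $\eta^2\xi/s$. For the fixed index $k=\#\{j:\mu_{j,H}>\mu_*\}+s\le m$, it follows that
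\[
c_1\frac{\eta^2}{\nu}\min(1,\xi)\le\mu_{k,h}-\mu_*\le C_2\frac{\eta^2}{\nu}\,\xi .
\]

An estimate of the stated accuracy thus distinguishes $\xi\ge1/5$ from $\xi\le x_0$, for an absolute $x_0>0$. The resulting test errs with probability $\delta\le c+e^{-s/2}$. The bound $\mathbb P(\xi\le x)\le2.35x$ of \cite{SST} shows that the test answers ``$\xi\ge1/5$'' with probability at least $\frac12-\delta$.

One solve can be simulated by two products with $G$ and two with $G^T$. If at most $s/8$ solves are used, Lemma \ref{lem:gauss} shows that this answer is wrong with conditional probability at least an absolute $c_2>0$. Hence $\delta\ge c_2(\frac12-\delta)$. This is false for small $c$ and large $\nu$.
\end{proof}

The lower bound is nearly attained if a process corrects its coarse neighbours as well. Let $L$ be a large absolute constant and $\mu_\circ=\mu_{k,H}$. Split $V_H=X\oplus Y$ into coarse eigenspaces, where $X$ belongs to the values with $|\mu_{j,H}-\mu_\circ|\le L\eta^2$. Write $T_X,T_Y,T_W$ for the compressions of $T$, and $B_X,B_Y$ for the restrictions of $QT$. Put
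\[
S(\mu)=\mu^{-1}\big(T_W+B_Y(\mu-T_Y)^{-1}B_Y^T\big).
\]

\begin{algorithm}[Correction with neighbours]\label{alg:buffer}
Start with $Z_0=0:X\to W$. For $\ell=0,1,\dots$:
\begin{enumerate}
\item Let $\mu^{(\ell)}$ be the $k$-th largest Ritz value of $T$ on $V_H+Z_\ell X$.
\item Set $Z_{\ell+1}=S(\mu^{(\ell)})Z_\ell+B_X/\mu^{(\ell)}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $T$ be admissible and $\mu_{k,H}\ge L\eta^2$. Each iteration of Algorithm \ref{alg:buffer} uses at most $2\dim X$ exact solves, and
\[
0\le\mu_{k,h}-\mu^{(\ell)}\le16\,\eta^2\,4^{-\ell}.
\]
\end{theorem}

\begin{proof}
One block of solves gives $TZ_\ell$. A second applies $QT$ to the coarse functions that occur in step 2.

By \eqref{eq:galerkin}, $\bar\mu=\mu_{k,h}$ and all $\mu^{(\ell)}$ lie in $\mathcal I=[\mu_\circ,\mu_\circ+\eta^2]$. Positivity of $T$ gives $B_XT_X^{-1}B_X^T+B_YT_Y^{-1}B_Y^T\le T_W\le\eta^2I$. With $\beta=\eta/\sqrt{\mu_\circ}$, we obtain on $\mathcal I$
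\[
\|S\|\le4/L,\qquad\|S'\|\le C/(L^2\eta^2),\qquad\|B_X\|\le\sqrt2\,\beta\mu_\circ .
\]
Let $\bar Z=(I-S(\bar\mu))^{-1}B_X/\bar\mu$ and $e_\ell=\|Z_\ell-\bar Z\|$. Then $e_0\le2\beta$.

Eliminating $Y$ from $T-\mu$ leaves the following form on $X\oplus W$:
\[
q_\mu(x,w)=a((T_X-\mu)x,x)+2a(B_Xx,w)-\mu\,a((I-S(\mu))w,w).
\]
It is negative definite on $W$, and $\partial_\mu q_\mu(x,w)\le-\|x\|_a^2$. Let $k_Y$ be the number of eigenvalues of $T_Y$ above $\mathcal I$. By Lemma \ref{lem:inertia}, $q_{\bar\mu}(x,\bar Zx)\ge0$ on a subspace of $X$ of dimension $k-k_Y$. Completing the square gives $q_{\bar\mu}(x,Z_\ell x)\ge-2\bar\mu e_\ell^2\|x\|_a^2$ there.

Put $\mu=\bar\mu-2\bar\mu e_\ell^2$. If $\mu\in\mathcal I$, then $q_\mu(x,Z_\ell x)\ge0$ on that subspace, and Lemma \ref{lem:inertia} gives $\mu^{(\ell)}\ge\mu$. If $\mu<\mu_\circ$, the same inequality is trivial. Thus
\begin{equation}\label{eq:quadratic}
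0\le\bar\mu-\mu^{(\ell)}\le2\bar\mu e_\ell^2 .
\end{equation}
Subtracting $\bar Z=S(\bar\mu)\bar Z+B_X/\bar\mu$ from step 2 now yields
\[
e_{\ell+1}\le\frac4Le_\ell+\frac{C\beta}{L\eta^2}(\bar\mu-\mu^{(\ell)})
\le\frac CL\Big(e_\ell+\frac{e_\ell^2}{\beta}\Big).
\]
For large $L$, induction gives $e_\ell\le2^{1-\ell}\beta$. Together with \eqref{eq:quadratic}, this proves the theorem.
\end{proof}

Suppose that each interval of length $\eta^2$ near $\mu_{k,H}$ contains $O(1+m^{1+2/d}N_H^{-2/d})$ coarse values. Then Theorem \ref{thm:upper} matches \eqref{eq:nu} up to the logarithm of the accuracy.

\section{Examples}

This section contains two analytical examples. The first shows that \eqref{eq:count} is sharp. The second shows a failure with the starting functions and the selection rule prescribed in \cite{XXZ}.

\subsection{The model eigenvalue problem}

Let $\Omega=(0,1)^d$ and $\mathcal A=\diag(\alpha_1,\dots,\alpha_d)$.

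\begin{proposition}\label{prop:sharp}
Fix $\theta<1$. For every sufficiently small $H$, and for $\alpha$ in a subset of $[1,2]^d$ of measure at least $1/2$, at least $cN_H^{2/(d+2)}$ distinct eigenvalues satisfy the hypotheses of Theorem \ref{thm:main}(a).
\end{proposition}

\begin{proof}
The exact eigenvalues are $\pi^2\sum_i\alpha_in_i^2$, with $n\in\mathbb N^d$. Let $M\asymp H^{-2/(d+2)}$ and $g=C_3M^4H^2$, so that $g\le M^2$ for small $H$. Choose $\alpha$ uniformly at random, and fix $n\in[M,2M]^d$.

Only indices $n'\ne n$ with $|n'|\le CM$ can give an eigenvalue within $g$ of that of $n$. Since $|n_i^2-n_i'^2|\ge M|n_i-n_i'|$, each does so with probability at most $g/(M\|n-n'\|_\infty)$. These probabilities sum to at most
\[
CgM^{d-2}=CC_3M^{d+2}H^2 .
\]
This is at most $1/4$ if the constant in the choice of $M$ is small enough. By Markov's inequality, with probability at least $1/2$, at least half of these $n$ give eigenvalues isolated by distance $g$.

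Their reciprocals are isolated by distance $cC_3H^2$. For large $C_3$, the error bounds of Section 2 give \eqref{eq:sufficient}. Lemma \ref{lem:sat} then gives $\lambda_{k-1,H}<\lambda_{k,h}<\lambda_{k,H}$, so these eigenvalues lie outside $\Sigma_H$. Their number is at least $cM^d\asymp N_H^{2/(d+2)}$.
\end{proof}

\subsection{A nearly multiple eigenvalue}

Let $\Omega=(0,1)^2$, let $\mathcal T_H$ be invariant under the symmetries of the square, and use exact solves. Process $i$ starts from the $i$-th coarse eigenpair and corrects it in $V_h$ with the largest component rule. This is the two-level form of \cite[Algorithm 2]{XXZ}.

\begin{proposition}
For every sufficiently small $H$ there is a smooth symmetric matrix function $\Psi$ with the following property. Let $h$, and then $t>0$, be sufficiently small, and let $\mathcal A=I+t\Psi$. Then $\lambda_{2,h}<\lambda_{3,h}$ are simple, but processes $2$ and $3$ both converge to the second eigenpair.
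\end{proposition}

\begin{proof}
For $t=0$, the second eigenvalue has eigenfunctions $v=\sin2\pi x_1\sin\pi x_2$ and $v'=\sin\pi x_1\sin2\pi x_2$. They have different parities under the reflections in the midlines. By symmetry the eigenvalue stays double on $V_H$ and $V_h$, with eigenfunctions $v_H,v_H'$ and $v_h,v_h'$ of these parities. For small $H$ and then small $h$,
\[
\lambda_1^*<\lambda_{2,h}<\lambda_{2,H}<\lambda_{4,h}.
\]

The function $\nabla v\cdot\nabla v'$ is analytic and nonconstant. So there is a smooth $\phi$ with mean zero on each coarse element and $\int\phi\nabla v\cdot\nabla v'\ne0$. Put $\Psi=\diag(1,-1)+\phi I$. The coarse problem does not depend on $\phi$. It keeps the two reflection symmetries, and its double eigenvalue splits at first order. The two starting functions therefore tend to $v_H'$ and $v_H$ as $t\to0$.

On $V_h$, the first order splitting matrix has the off-diagonal entry $\int\phi\nabla v_h\cdot\nabla v_h'$, which is nonzero for small $h$. Hence the fine eigenvalue splits, and the third eigenfunction tends to a function parallel to neither $v_h$ nor $v_h'$.

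Consider the process that starts near $v_H$; the other is treated in the same way. At $t=0$, its first step gives $w_0=QTv_H$, with $b(w_0,v_H)=\|w_0\|_a^2>0$. By Remark \ref{rem:regular} and Theorem \ref{thm:main}(a), the run that selects the second Ritz value keeps its parity and converges to $v_h$. All its functions are within angle $O(H)$ of $v$, so the largest component rule follows this run.

For small $t$, the rule still selects the second Ritz value. This holds for any fixed number $\ell_0$ of steps by continuity. For large $\ell_0$ it holds afterwards too, because \eqref{eq:descent} keeps the residuals small. The constant in \eqref{eq:descent} is uniform in $t$, and the limit is $\lambda_{2,h}$ or $\lambda_{3,h}$.

Suppose that the limit is $\lambda_{3,h}$. Then $\lambda^{(\ell)}\ge\lambda_{3,h}$ for all $\ell$. Since $(T-\mu_{3,h})(T-\mu_{4,h})\ge0$, the residuals satisfy
\[
\lambda^{(\ell)}-\lambda_{3,h}\le C\|r^{(\ell)}\|_a^2\le C(\lambda^{(\ell)}-\lambda^{(\ell+1)}),
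\]
uniformly in $t$. So the eigenvalue errors decay geometrically, and
\[
\sum_{\ell\ge\ell_0}\|r^{(\ell)}\|_a\le C(\lambda^{(\ell_0)}-\lambda_{3,h})^{1/2}.
\]
Up to a constant, this sum bounds the angle through which the iterates move after step $\ell_0$. Let $t\to0$ and then $\ell_0\to\infty$. The third eigenfunction would tend to a multiple of $v_h$, which is a contradiction.
\end{proof}

\section{Concluding remarks}

The coarse space replaces orthogonalization only where it already accounts for every lower eigenvalue. By \eqref{eq:plus}, each eigenvalue that it misses gives the correction step an expanding direction. With linear elements, this leaves at most $CN_H^{2/(d+2)}$ eigenvalues, or nonresonant groups, that can be corrected independently and stably.

The results have three limits. First, Theorems \ref{thm:main} and \ref{thm:count} concern repeated correction on a fixed fine space with a symmetric linear solver. They do not describe a single step per level with conjugate gradient smoothing, which is used in most experiments of \cite{XXZ}. Second, the exceptional null set can contain special starting functions, for example when a symmetry decouples the expanding directions in exact arithmetic. Third, Theorem \ref{thm:lower} does not restrict methods that use the locality of the differential operator, as sparse recovery from solves does \cite{SO}. It shows that some such additional structure is needed to keep the number of solves per process bounded when $N_H$ is proportional to $m$.

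\end{document}
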